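# Universal Magma Terms: Every $\Pi^1_2$ Class of Infinite Cardinals from Two Variables, and the Undecidability of Trace Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** To build a model of a law $x\simeq t$ is to choose a binary operation under which $t$ computes a projection. The term $t$ is *universal* on a set if it can be made to compute every operation of its arity there. We determine which classes of infinite cardinals occur as the class in which one magma term is universal. They are exactly the $\Pi^1_2$-definable classes, and terms in two variables give all of them. Taylor proved the corresponding statement for finite sets of terms in 1981. It follows that universality of a two-variable magma term on $\mathbb N$ is $\Pi^1_2$-complete. One such term is universal on $\mathbb R$ if and only if the continuum hypothesis holds, and another is universal on some infinite set if and only if there is a weakly compact cardinal.

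We also treat the projection itself. From a two-counter machine we compute a law with no nontrivial finite model. If the machine halts, the law implies $x\simeq y$. Otherwise the law's own trace clause, in the sense of Zhao, Wu, Yang and Miao, defines an infinite model. Hence no sound, recursively enumerable criterion for nontriviality covers all Austin laws with a one-clause trace-tree model.

## 1 Introduction

A law $x\simeq t$ can be read as a functional equation whose unknown is a binary operation. Austin found that such an equation may be solvable on an infinite set and on no finite set with two or more elements [1]. The Equational Theories Project [2] left many short candidates for this behaviour unresolved. Zhao, Wu, Yang and Miao settled 28 of them with *trace-tree magmas* [12]. In their models the product ordinarily records its two arguments as a pair. One Horn clause, read off from $t$, recognizes the last step of an evaluation and returns $x$.

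Those authors ask for a syntactic criterion that could replace their search, and for a theory of the laws that admit such models. A criterion could aim at either of two properties. The first is that the trace clause defines a model. The second is that $t$ can be made to return *any* prescribed function of its variables, as it can whenever the recorded evaluation determines all of them. The second property is *universality*, a notion that goes back to Mycielski and Isbell [5,7].

The basic questions about universality are whether it can be recognized and whether it depends on the size of the infinite set. Taylor answered them for finite *sets* of terms, which must represent arbitrary functions simultaneously. He showed that every $\Pi^1_2$ class of cardinals containing 0 and 1 is the class in which some finite set of terms is universal [11].

A single term presents a different difficulty. Joining $t_1,\dots,t_n$ under a fresh symbol $F$ achieves nothing, because $F(t_1,\dots,t_n)$ is universal on every infinite set: interpret the other symbols freely and let $F$ decode. Any obstruction has to come from an interaction between the root of the term and its own interior. We show that this interaction can be programmed.

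Our results are the following.

1. A class of infinite cardinals is the class of infinite cardinals in which some magma term is universal if and only if it is $\Pi^1_2$. The term can be computed from a definition of the class, and it needs only two variables (Theorem 1).
2. For two-variable magma terms, universality depends on the infinite cardinal, can be equivalent to the continuum hypothesis, and is $\Pi^1_2$-complete on $\mathbb N$ (Corollaries 1 and 2).
3. The Austin laws whose full trace clause defines a model are recursively inseparable from the laws that imply $x\simeq y$ (Theorem 2 and Corollary 3).

Section 2 gives the definitions, and Section 3 codes several operations by one. Sections 4 and 5 construct the two-variable term and prove it correct. Section 6 treats trace clauses.

## 2 Problem setting

### 2.1 Austin laws and universal terms

We work in ZFC. A *magma term* is a term in one binary symbol $\diamond$. A law is an *Austin law* if it has an infinite model and all its finite models are trivial.

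Let $t$ be a term in a finite signature without constants, and let $x_1,\dots,x_n$ be the variables that occur in it.

**Definition 1.** The term $t$ is *universal on* $X$ if, for every $f:X^n\to X$, some interpretation of its symbols on $X$ makes $t$ compute $f$. We write $U(t)$ for the class of infinite cardinals $\kappa$ such that $t$ is universal on sets of size $\kappa$.

A $\Pi^1_2$ *sentence* has the form $\theta=\forall\bar R\,\exists\bar S\,\chi$. Here $\bar R,\bar S$ are relation variables, and $\chi$ is a first-order sentence in these symbols and equality. Let $\mathrm{Sp}(\theta)$ be the class of infinite cardinals in which $\theta$ holds. Such classes are called $\Pi^1_2$ *classes*.

### 2.2 Trace clauses

A *tree carrier* is a nonempty set $X$ with an injection $\langle-,-\rangle:X^2\to X$ and a size function $X\to\mathbb N$ under which a pair is larger than both its components. The countably infinite set $\mathcal T$ of constructor trees in [12] is one. Every infinite set can be made into one, through a bijection with the free magma that it generates.

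Let $C\subseteq X^3$ and fix a valuation $\nu$. We define the *$C$-values* of a magma term recursively. A variable $y$ has the single $C$-value $\nu(y)$. If $a,b$ are $C$-values of $s,s'$, then $\langle a,b\rangle$ is a $C$-value of $s\diamond s'$, and so is every $o$ with $C(a,b;o)$.

Call $C$ *functional* if each input pair $(a,b)$ has at most one output $o$. In that case let $a\diamond_C b$ be this output when it exists, and $\langle a,b\rangle$ otherwise. By induction, the value of a term under $\diamond_C$ is one of its $C$-values.

**Definition 2.** For a law $x\simeq t$ with $t=t_1\diamond t_2$, let $C_t$ be the least $C\subseteq\mathcal T^3$ such that, for every valuation $\nu$,

$$
a,b\text{ are }C\text{-values of }t_1,t_2\quad\Longrightarrow\quad C(a,b;\nu(x)).\tag{1}
$$

The *full trace clause* of the law is *well formed* if $C_t$ is functional.

In the terminology of [12], $C_t$ is the exceptional-output relation for the mask in which every non-root product node is active. If it is functional, then $(\mathcal T,\diamond_{C_t})$ satisfies the law, by (1) applied to the actual values of $t_1$ and $t_2$. This is the one-clause trace-tree model for that mask.

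## 3 A coding language for tree magmas

### 3.1 Reserved pairs

For a distinguished variable $v$, introduce the following abbreviations for magma terms:

$$
c=v,\qquad q=v\diamond v,\qquad s^+=(s\diamond q)\diamond q,\qquad p(s,s')=s^+\diamond s',\qquad D(s)=q\diamond s^+ .
$$

Tuples are defined by $[s]=s$ and $[s_1,\dots,s_n]=p(s_1,[s_2,\dots,s_n])$. Numerals are defined by $\underline 0=c$ and $\underline{i+1}=p(c,\underline i)$.

When a value of $v$ is fixed in a tree carrier, we use matching notation for elements:

$$
c=v,\qquad q=\langle v,v\rangle,\qquad a^+=\langle\langle a,q\rangle,q\rangle,\qquad p(a,b)=\langle a^+,b\rangle,\qquad d(a)=\langle q,a^+\rangle .
$$

The maps $p$ and $d$ are injective. Their values are larger than $c$ and larger than their arguments.

An element of the form $\langle a,a\rangle$ is a *square*. An input pair $(a,b)$ is *reserved* if $a$ is a square and $b$ is not.

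**Lemma 1 (Guards).** *Each pair $(q,a^+)$ is reserved and determines $v$ and $a$. Suppose that all input pairs of $C$ are reserved, and let $a,b$ range over the $C$-values of $s,s'$. Then:*

1. *the $C$-values of the terms $q$, $s^+$ and $p(s,s')$ are the elements $q$, $a^+$ and $p(a,b)$, respectively;*
2. *the $C$-values of $D(s)$ are the elements $d(a)$ and the elements $o$ with $C(q,a^+;o)$.*

*Proof.* The element $a^+$ is not a square, since $\langle a,q\rangle$ is larger than $q$. Together with the injectivity of pairing, this gives the first statement. No pair of the form $(v,v)$, $(b,q)$ or $(a^+,b)$ is reserved. These are the only input pairs at the product nodes introduced in item 1, which proves that item. Item 2 follows. ∎

### 3.2 Reduction to one operation

The next proposition is an instance of McNulty's method of jointly universal terms [7]. We give a proof because we need to preserve the variables.

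**Proposition 1 (One operation suffices).** *From a term $t$ in a finite signature without constants, one can compute a magma term $t^*$ with the same variables and with $U(t^*)=U(t)$.*

*Proof.* Let the symbols be $F_1,\dots,F_m$. If $F_i$ has arity $r$, let $\Theta_i(x_1,\dots,x_r)$ be $D([\underline i,x_1,\dots,x_r])$ with $x_1$ substituted for $v$. Obtain $t^*$ by replacing every $F_i$ by $\Theta_i$.

If an operation $\diamond$ makes $t^*$ compute $f$, then interpreting each $F_i$ by $\Theta_i$ makes $t$ compute $f$.

Conversely, let the $F_i$ be interpreted on an infinite set $X$, regarded as a tree carrier. Let $C$ consist of the triples

$$
\bigl(q,\ [\underline i,a_1,\dots,a_r]^+;\ F_i(a_1,\dots,a_r)\bigr)
$$

for all $v$, $i$ and $a_1,\dots,a_r$. The input pair determines $v$, then $i$, then the $a_j$. So $C$ is functional. By Lemma 1, $\Theta_i$ computes $F_i$ under $\diamond_C$. Hence $t^*$ computes the same function as $t$. ∎

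## 4 Construction of the two-variable term

The term will have the form $H(x,s(y))$. We call $H(-,k)$ the *column* with *key* $k$. To represent an arbitrary function, $s$ must be able to preserve $y$. We make $s$ pass $y$ through several columns, each of which can be the identity map as long as a certain equation fails. If one of these equations can be satisfied, its key collides with a key used at the root, and $y$ is lost.

### 4.1 A normal form

**Lemma 2 (Normal form).** *From a $\Pi^1_2$ sentence $\theta$ one can compute a sentence*

$$
\forall\varphi_1\dots\varphi_m\ \exists g_1\dots g_l\ \forall\bar u\ \ \neg(\Gamma_1\vee\dots\vee\Gamma_r)\tag{2}
$$

*that is equivalent to $\theta$ on every infinite set. Here $m,r\ge1$, the $\varphi_i$ range over unary functions, and the $g_i$ range over functions of specified arities, possibly zero. Each $\Gamma_j$ is a nonempty conjunction of equations and disequations.*

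*Proof.* Replace each $n$-ary relation variable $R$ by unary function variables $\psi_0,\dots,\psi_n$, quantified in the same way. Replace $R(a_1,\dots,a_n)$ by

$$
\exists z\,\bigl(\psi_0(z)=z\wedge\psi_1(z)=a_1\wedge\dots\wedge\psi_n(z)=a_n\bigr).
$$

Every choice of functions defines a relation. On an infinite set $X$, every relation arises in this way: let $(\psi_1,\dots,\psi_n)$ be a bijection $X\to X^n$, and let $\psi_0$ fix exactly the points sent into $R$. So the new sentence is equivalent to $\theta$.

Now Skolemize its first-order part, and put the negation of the resulting matrix in disjunctive normal form. A dummy function variable and trivial literals provide the nonemptiness conditions. ∎

### 4.2 Tests

Our signature has binary symbols $H$ and $P$. For each $g_i$ it also has a symbol $\hat g_i$ with $m$ additional arguments. In particular, it has no constants.

Take new variables $\bar k=k_1,\dots,k_m$. We turn each $\Gamma_j$ into a pair of terms $\lambda_j,\rho_j$ in three steps.

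1. Recursively replace $\varphi_i(\alpha)$ by $H(\alpha,k_i)$, and $g_i(\bar\alpha)$ by $\hat g_i(\bar k,\bar\alpha)$.
2. For each disequation $\alpha\ne\beta$, take a fresh variable $n$ and replace the disequation by
$$
H(\alpha,n)=P\bigl(H(\beta,n),H(\beta,n)\bigr).\tag{3}
$$
3. Combine the left sides of all the resulting equations into one term $\lambda_j$ by nested applications of $P$. Combine the right sides in the same way into $\rho_j$.

Write $\bar n$ for all the variables introduced in step 2.

### 4.3 The term

With further variables $y,e,w$, put

$$
S_0=y,\qquad S_j=H\bigl(S_{j-1},\,P(w,P(\lambda_j,\rho_j))\bigr)\quad(1\le j\le r),\qquad s^\circ=P\bigl(S_r,P(e,e)\bigr).\tag{4}
$$

List $e,w,\bar k,\bar u,\bar n$ as $z_1,\dots,z_N$, and call these the *virtual variables*. They will be read out of $y$ by the terms

$$
L(y)=H(y,y),\qquad R(y)=H(L(y),y),\qquad \pi_i(y)=L(R^{\,i-1}(y)).
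$$

Let $s(y)$ be the result of substituting $\pi_i(y)$ for each $z_i$ in $s^\circ$. Finally, set

$$
t_\theta(x,y)=H(x,s(y)).
$$

## 5 Correctness and consequences

### 5.1 The theorem chain

**Lemma 3 (Realization).** *If $\theta$ holds on the infinite set $X$, then $t_\theta$ is universal on $X$.*

*Proof.* Let $f:X^2\to X$. Make $X$ a tree carrier and interpret $P$ as pairing. Define

$$
H(a,k)=\begin{cases}f(a,b)&\text{if }k=\langle b,\langle e,e\rangle\rangle\text{ for some }b,e,\\ a&\text{otherwise.}\end{cases}
$$

For each $\bar k\in X^m$, apply (2) to the functions $\varphi_i=H(-,k_i)$. Choose witnesses $g_1,\dots,g_l$, and let $\hat g_i(\bar k,-)=g_i$.

We claim that $\lambda_j\ne\rho_j$ for every $j$ and every assignment to the virtual variables. Otherwise, since $P$ is injective, all the equations combined in $\lambda_j=\rho_j$ hold. Equation (3) implies $\alpha\ne\beta$, because no element $b$ equals $\langle b,b\rangle$. So $\Gamma_j$ holds, contrary to the choice of the witnesses.

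It follows that the second case in the definition of $H$ applies at each of the $r$ stages in (4). Thus $S_r=y$, whatever values the virtual variables take. Hence $s(y)$ has the form $\langle y,\langle e,e\rangle\rangle$, and $t_\theta(x,y)=f(x,y)$. ∎

For the converse we must handle an arbitrary interpretation. In particular, $P$ need not be injective, and nothing yet forces the $\pi_i$ to reach the assignments that we want to test. The next lemma supplies those assignments. Call a map $X\to X$ *almost constant* if it is constant outside a finite set.

**Lemma 4 (Forced projections).** *Let $H$ be a binary operation on an infinite set $X$ such that every almost constant map is a column of $H$. For all $a_1,\dots,a_N\in X$, there are infinitely many $y$ with $\pi_i(y)=a_i$ for $1\le i\le N$.*

*Proof.* Let $a,b\in X$, and fix $a'\ne a$. For each $h\in X$, let $\gamma_h$ send $a$ to $b$, send $a'$ to $h$, and send every other point to $a$. Choose a key for each $\gamma_h$. The maps are distinct, so their keys are distinct. Infinitely many of these keys therefore lie outside $\{a,a'\}$. For such a key $k$,

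$$
L(k)=\gamma_h(k)=a,\qquad R(k)=\gamma_h(a)=b.
$$

Hence $\pi_1(k)=a$ and $\pi_{i+1}(k)=\pi_i(b)$ for all $i$. The lemma follows by induction on $N$. ∎

**Lemma 5 (Obstruction).** *If $\theta$ fails on the infinite set $X$, then $t_\theta$ is not universal on $X$.*

*Proof.* Choose $\varphi_1,\dots,\varphi_m$ for which (2) has no witnesses. Let $\mathcal F$ consist of these functions and all almost constant maps. Since $|\mathcal F|=|X|$, there is an $f:X^2\to X$ such that $y\mapsto f(-,y)$ is a bijection from $X$ onto $\mathcal F$.

Suppose that some interpretation makes $t_\theta$ compute $f$. Then

$$
H(-,s(y))=f(-,y)\qquad\text{for all }y\in X.\tag{5}
$$

So $s$ is injective, every member of $\mathcal F$ is a column of $H$, and Lemma 4 applies.

*Step 1: some test is satisfied.* Let $k_i$ be a key of $\varphi_i$. The functions $\hat g_i(\bar k,-)$ are not witnesses for (2). So some $\Gamma_j$ holds for these functions at some $\bar u$.

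Consider a disequation $\alpha\ne\beta$ of $\Gamma_j$, and fix any $b\in X$. The values of $\alpha$ and $\beta$ differ, so some almost constant map sends them to $P(b,b)$ and $b$, respectively. Assign a key of this map to the corresponding variable $n$. Then (3) holds. Do this for every disequation of $\Gamma_j$, and give the remaining variables in $\bar n$ arbitrary values. At $\bar k,\bar u,\bar n$, the terms $\lambda_j$ and $\rho_j$ now have a common value $e_0$.

*Step 2: a root key matches this test.* By Lemma 4, infinitely many $y$ give the virtual variable $e$ the value $e_0$. At most $m$ columns of $f$ fail to be almost constant. We can therefore choose such an element $y_0$ with $f(-,y_0)$ almost constant. By the form of $s^\circ$,

$$
s(y_0)=P(w_0,P(e_0,e_0))\qquad\text{for some }w_0\in X.
$$

*Step 3: $s$ is not injective.* Let $Y$ be the set of all $y$ that give the virtual variables the values $e_0,w_0,\bar k,\bar u,\bar n$. It is infinite by Lemma 4.

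Each of the $r$ keys displayed in (4) involves only virtual variables, so it is constant on $Y$. The $j$th key equals $s(y_0)$. By (5), the values of $S_j$ on $Y$ lie in the range of $f(-,y_0)$, which is finite. On $Y$, the value $s(y)$ is a fixed function of the value of $S_j$, since the later keys and $e$ are constant. Thus $s$ takes only finitely many values on the infinite set $Y$, a contradiction. ∎

**Theorem 1 (Spectra of universal terms).** *From a $\Pi^1_2$ sentence $\theta$ one can compute a magma term $t(x,y)$ with $U(t)=\mathrm{Sp}(\theta)$. Consequently, the following are equivalent for a class $\mathcal K$ of infinite cardinals:*

1. *$\mathcal K$ is a $\Pi^1_2$ class;*
2. *$\mathcal K$ is the class of infinite cardinals in which some finite set of terms is simultaneously universal;*
3. *$\mathcal K=U(t)$ for a single magma term $t$ in two variables.*

*Proof.* Lemmas 3 and 5 give $U(t_\theta)=\mathrm{Sp}(\theta)$. Take $t=t_\theta^*$ from Proposition 1. This also shows that 1 implies 3. Clearly 3 implies 2.

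Simultaneous universality of $t_1,\dots,t_n$ says that for all $f_1,\dots,f_n$ there are operations such that each $t_i$ equals $f_i$ at every point. Replacing functions by their graphs makes this a $\Pi^1_2$ sentence. So 2 implies 1. ∎

### 5.2 Cardinal dependence and complexity

**Corollary 1.** *Each of the following classes equals $U(t)$ for some magma term $t(x,y)$:*

1. *$\{\aleph_0\}$;*
2. *the uncountable cardinals;*
3. *$\{\aleph_0,\aleph_1\}$;*
4. *the weakly compact cardinals.*

*The third term represents every binary operation on $\mathbb R$ if and only if the continuum hypothesis holds. The fourth is universal on some infinite set if and only if a weakly compact cardinal exists.*

*Proof.* Write $A\preceq B$ for the existence of an injection from $A$ into $B$. Both $A\preceq B$ and "$A$ is infinite" are existential second-order statements. The following conditions on an infinite set $X$ are therefore $\Pi^1_2$, and they define the four classes in order.

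1. Every infinite $A\subseteq X$ satisfies $X\preceq A$.
2. Every linear order on $X$ has an element with infinitely many predecessors.
3. For all $A,B\subseteq X$ with $B$ infinite, either $A\preceq B$ or $X\preceq A$.
4. Condition 2 holds, and every graph on $X$ has a clique or an independent set $A$ with $X\preceq A$.

Apply Theorem 1. ∎

**Corollary 2.** *The set of two-variable magma terms that are universal on $\mathbb N$ is $\Pi^1_2$-complete under many-one reductions. Moreover, for some term $t$ in this set and some $f:\mathbb N^2\to\mathbb N$, no operation arithmetical in $f$ makes $t$ compute $f$.*

*Proof.* The upper bound is immediate from Definition 1. For hardness, consider a set $\{n:\forall A\,\exists B\,\psi(n,A,B)\}$ with $\psi$ arithmetical. Let $\theta_n$ say the following. For every model of Robinson arithmetic on $X$ and every $A\subseteq X$, either some proper subset of $X$ contains zero and is closed under successor, or some $B\subseteq X$ satisfies $\psi(n,A,B)$ in that model.

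This is a $\Pi^1_2$ sentence. Its first alternative holds exactly for the nonstandard models. So $\theta_n$ holds on a countably infinite set exactly when $n$ is in the given set. Theorem 1 supplies the reduction.

The condition "for every $f$ there is a solution arithmetical in $f$" is $\Pi^1_1$ and implies universality. It cannot define a $\Pi^1_2$-complete set, so some universal term fails it. ∎

A functional relation generated by finitely many Horn clauses with access to $f$ is recursively enumerable in $f$. The associated tree operation is then arithmetical in $f$. So Corollary 2 gives a universal term whose universality no construction of this kind can establish.

## 6 Trace clauses of Austin laws

We now fix the target function to be a projection. The construction again turns on whether an inner key can equal the key at the root. This time the collision will follow from a chain of applications of the law, one for each step of a computation.

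### 6.1 The law of a machine

We use the magma terms of Section 3.1. A *pattern* is built by $p$ from $c$ and variables other than $v$. It is *closed* if it is built from $c$ alone.

Let $M$ be a deterministic two-counter machine, started with empty counters. It is undecidable whether such a machine halts [9]. Code the configuration with state $i$ and counter values $n_1,n_2$ by $[\underline i,\underline{n_1},\underline{n_2}]$. The instructions for the first counter become rules of the forms

$$
[\underline i,\xi,\eta]\to[\underline j,p(c,\xi),\eta],\qquad
[\underline i,c,\eta]\to[\underline j,c,\eta],\qquad
[\underline i,p(c,\xi),\eta]\to[\underline j,\xi,\eta].
$$

Treat the second counter in the same way, and add $[\underline h,\xi,\eta]\to c$ for the halting state $h$. List the rules as $l_i\to r_i$ for $1\le i\le m$, and let $I$ be the initial configuration. Then $M$ halts exactly when $I$ rewrites to $c$ by applications of these rules at the root.

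Define

$$
G(u,u';b,z,b')=D\bigl([u,\,b,\,D([u',z,b'])]\bigr),\qquad Q(u,u',z)=G(u,u';c,z,c),
$$

$$
\mathrm{Ask}(s)=Q([s,e,e,o],\,k,\,c).
$$

We use $\mathrm{Ask}(a')$ and $\mathrm{Ask}(I)$, each with its own three *private* variables $e,o,k$. With further distinct variables $a,a',o_0,w$ and $u_j,u'_j$ for $1\le j\le m$, put

$$
A=[a,a',\mathrm{Ask}(a')],\qquad A_0=[c,a',o_0],\qquad A_i=[l_i,r_i,c]\quad(1\le i\le m),
$$

$$
\lambda=Q\bigl(u_1,u_1',\,Q(u_2,u_2',\,\dots Q(u_m,u_m',\,Q(c,A,w))\dots)\bigr),
$$

$$
T_{m+1}=c,\qquad T_i=Q(c,A_i,T_{i+1})\quad(0\le i\le m),\qquad \rho=T_0.
$$

The term $\rho$ is a list of the $A_i$. The equation $\lambda=\rho$ will express that $A$ occurs in this list. The two keys are

$$
\tau=[a,\lambda,\rho,\mathrm{Ask}(I)],\qquad \sigma=[a,\lambda,\rho,c].
$$

With three new variables $x,y_0,y_1$, the law of $M$ is

$$
E_M:\qquad x\simeq t_M,\qquad\text{where }t_M=G(\tau,\sigma;y_0,x,y_1).
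$$

### 6.2 Its models

**Lemma 6 (Finite models).** *Every finite model of $E_M$ is trivial.*

*Proof.* Fix all variables other than $x$ and $y_1$. These two occur only in the subterm $p(x,y_1)$. So the law reads $\Psi(p(x,y_1))=x$ for some self-map $\Psi$ of the carrier. This map is surjective, hence injective. Therefore $p$ does not depend on its second argument. But $t_M$ has the form $D(p(\tau,-))$, and $x$ does not occur in $\tau$. So $t_M$ is independent of $x$, and the model is trivial. ∎

**Lemma 7 (Collapse).** *If $M$ halts, then every model of $E_M$ is trivial.*

*Proof.* Work in a model and fix a value of $v$. Call a pair $(u,u')$ of elements *unlocking* if $G(u,u';b,z,b')=z$ for all $b,z,b'$. The variables $x,y_0,y_1$ do not occur in $\tau$ or $\sigma$. So the values of $(\tau,\sigma)$ under any valuation form an unlocking pair.

Call a closed pattern $J$ *attained* if some valuation gives $a=J$ and $\lambda=\rho$. Under such a valuation, $\tau$ has the form $[J,e,e,o]$. Taking for $k$ the corresponding value of $\sigma$, we obtain:

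> (∗) If $J$ is attained, then the private variables can be chosen so that $\mathrm{Ask}(J)=c$.

Next, suppose that a valuation gives $A=A_i$ for some $0\le i\le m$. The variables $w,u_j,u'_j$ occur in neither $A$ nor $\rho$, so we may reassign them. Let $w=T_{i+1}$. Let $(u_j,u'_j)$ be $(c,A_{j-1})$ for $j\le i$, and any unlocking pair for $j>i$. The layers of $\lambda$ with $j>i$ then act as the identity, and $\lambda=\rho$.

We now show, by induction on the number of steps, that every closed $J$ which rewrites to $c$ is attained.

- If $J=c$, put $a=c$ and $o_0=\mathrm{Ask}(a')$. Then $A=A_0$.
- Suppose that $J\to J'$ by rule $i$ and that $J'$ is attained. Choose $\xi,\eta$ so that $l_i=J$ and $r_i=J'$. Put $a=J$ and $a'=J'$, and use (∗) to make $\mathrm{Ask}(a')=c$. Then $A=A_i$.

In both cases the preceding paragraph shows that $J$ is attained.

Since $M$ halts, $I$ is attained. By (∗) there is a valuation with $\mathrm{Ask}(I)=c$. Under it, $\tau$ and $\sigma$ have the same value $u$, so $(u,u)$ is unlocking. Writing $b*b'=D([u,b,b'])$, we get

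$$
z=b*(z*b')\qquad\text{for all }b,z,b'.
$$

In particular, every element $n$ is a $*$-product. By the same identity, $b*n$ is then independent of $b$; call it $\delta(n)$. Now $z=\delta(\delta(b'))$ for all $z$ and $b'$, so the model is trivial. ∎

**Lemma 8 (Functionality).** *If $M$ does not halt, then the full trace clause of $E_M$ is well formed.*

*Proof.* It suffices to find a functional relation $C$ satisfying (1), since $C_{t_M}$ is contained in every such relation.

For each $v\in\mathcal T$, let the *good* trees form the least set that contains $c$ and contains the value of $l_i$ whenever it contains the value of $r_i$ under the same valuation. Recall that $p$ is injective and that $c$ is outside its range. So the value of a closed pattern matches $l_i$ only if the pattern is an instance of $l_i$. By induction, a closed pattern with a good value rewrites to $c$. Hence $I$ is not good.

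Put

$$
K_v=\bigl\{[b,e_1,e_2,o]\ :\ o\ne c,\text{ and if }e_1=e_2\text{ then }b\text{ is good}\bigr\}.
$$

Let $C$ consist of all triples

$$
\bigl(q,\ [u,\,b,\,d([u',z,b'])]^+;\ z\bigr)\tag{6}
$$

with $v,b,u',z,b'\in\mathcal T$ and $u\in K_v$. The input pair is reserved, and it determines $v$ and then $z$. So $C$ is functional and Lemma 1 applies.

Fix a valuation. For the rest of the proof, "value" means $C$-value. Each pattern has exactly one value.

*Values of $Q$.* Let $u,u',z$ be values of its three arguments. The inner $D$ has only the value $d([u',z,c])$, because $c$ is outside the range of $d$ and so (6) cannot apply. The resulting values of $Q$ are therefore

$$
B(u,u',z):=d\bigl([u,c,d([u',z,c])]\bigr)
$$

and, if $u\in K_v$, also $z$. The map $B$ is injective and never equals $c$. The second possibility does not arise when $u=c$, since $c\notin K_v$.

*Values of $\mathrm{Ask}$.* It follows that, for a pattern $s$, the term $\mathrm{Ask}(s)$ can have the value $c$ only if the value of $s$ is good. In particular, $\mathrm{Ask}(I)$ never has the value $c$.

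*Common values of $\lambda$ and $\rho$.* Each $T_i$ has a unique value, which for $i\le m$ is $B(c,A_i,T_{i+1})$. A value of $\lambda$ is obtained from $B(c,\alpha,w)$, with $\alpha$ a value of $A$, by applying at most $m$ maps of the form $B(u,u',-)$.

Suppose that this value equals the value of $\rho$. Cancelling these maps by the injectivity of $B$ gives $B(c,\alpha,w)=T_i$ for some $i\le m$. So $\alpha=A_i$. If $i=0$, then $a=c$, which is good. If $i>0$, then $a=l_i$, $a'=r_i$, and $c$ is a value of $\mathrm{Ask}(a')$. Thus $a'$ is good, and again $a$ is good.

*The root.* We have shown that every value of $\tau$ lies in $K_v$. No value of $\sigma$ does, since its last component is $c$. So every value of $D([\sigma,x,y_1])$ has the form $d([u',x,y_1])$. The two children of the root of $t_M$ therefore have values of the forms $q$ and $[u,y_0,d([u',x,y_1])]^+$, with $u\in K_v$. By (6), $C$ assigns the output $x$ to this pair. This is (1). ∎

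**Theorem 2 (Trace model or collapse).** *From a two-counter machine $M$ one can compute a magma law $E_M$ with no nontrivial finite model, such that:*

1. *if $M$ halts, then $E_M$ implies $x\simeq y$;*
2. *if $M$ does not halt, then $E_M$ is an Austin law, and its full trace clause defines an infinite model.*

*Proof.* Combine Lemmas 6–8 with the observation after Definition 2. ∎

**Corollary 3.** *Every recursively enumerable set of laws that have nontrivial models omits some Austin law whose full trace clause is well formed. In particular, well-formedness is undecidable, and no decidable set contains all these Austin laws while excluding every law that implies $x\simeq y$.*

*Proof.* A set that omitted none of them would contain $E_M$ exactly when $M$ does not halt. Non-halting would then be recursively enumerable. The other two statements follow from the same reduction. ∎

This applies to the set of laws certified nontrivial by any sound proof checker. Some correct one-clause trace models therefore have no certificate in that checker, however long the search runs.

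## 7 Related work

**Universal terms.** Isbell studied the problem for words in unary functions [5]. McNulty gave a sufficient condition for the joint universality of terms, based on the absence of overlaps, and used it to reduce signatures [7]. Section 3 follows his idea. For group words there is a simple answer: a word is universal for an infinite symmetric group exactly when it is not a proper power. The proof of that theorem was completed by Lyndon and by Dougherty and Mycielski. See [4] for its history and for the question of cardinal dependence for words and sequences of words.

The closest earlier result is Taylor's [11]. The identification of $\Pi^1_2$ as the right class, and the equivalence of conditions 1 and 2 in Theorem 1, are his. His theorem also prescribes the finite cardinals, which ours does not. Our comparison is with that theorem as stated in the abstract of [11]. Hyde et al. [4] credit the same paper with the undecidability of universality, and we claim no priority for undecidability alone. The new part of Theorem 1 is condition 3: one term, in one operation and two variables. Our proof does not use Taylor's theorem.

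**Undecidability in equational logic.** Undecidability of the existence of a nontrivial model goes back to Perkins [10]; see also McNulty [8]. McKenzie treated nontrivial finite models of a single identity [6]. Devienne, Lebègue and Routier showed that one Horn clause can have an undecidable halting problem [3]. In Theorem 2 the clause cannot be designed separately from the law, because it is the law's own evaluation trace. The trace semantics, and the fact that a well-formed full clause gives a model, come from [12].

## 8 Limitations and future work

Theorem 1 concerns infinite cardinals only. We do not determine what happens for magma terms in one variable. Our proof uses the second variable to make a single key control an entire column.

The terms and laws constructed here are long, and the laws $E_M$ have many variables. They classify no further law of order five. Theorem 2 also leaves room for useful sufficient criteria, and for complete criteria on restricted families. It would be interesting to know whether well-formedness of the full trace clause is decidable for laws in three variables.

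## 9 Conclusion

On infinite sets, the universality of one two-variable magma term can express every $\Pi^1_2$ property of cardinals, and nothing more. When the target is only a projection and the candidate model is the one supplied by the evaluation trace, correctness is already undecidable. Both results come from encoding a condition as a collision between a key inside the term and a key used at its root.
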